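\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\att}{\rightarrowtail}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\ad}{\textit{ad}}
\newcommand{\stb}{\textit{stb}}
\newcommand{\co}{\textit{co}}
\newcommand{\cf}{\textit{cf}}
\newcommand{\na}{\textit{na}}
\newcommand{\cred}{\mathrm{Cred}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\Comp}{\mathsf{C}}

\title{The Size of Extensions in Finitary Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Andrews and San Mauro proved that a finitary argumentation framework with infinitely many credulously accepted arguments has an infinite extension, both for the admissible and for the stable semantics. We ask how large an extension is forced by any other number of accepted arguments. The two semantics turn out to differ on both sides of $\aleph_0$.

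If every argument has at most $d\geq 2$ attackers, then $n$ accepted arguments force an admissible extension of size $\log_d n-O(1)$, and this is optimal up to an absolute additive constant. For the stable semantics and fixed $d$, the forced size is of order exactly $n^{1/(d+1)}$.

For an infinite cardinal $\kappa$, having $\kappa$ accepted arguments forces a finitary framework to have a stable extension of size at least $\kappa$ if and only if $\kappa$ is regular. The admissible counterpart fails at $\aleph_1$, and at $\aleph_2$ it is equivalent to the Continuum Hypothesis. Assuming the Singular Cardinal Hypothesis, we find all cardinals at which it holds.
\end{abstract}

\maketitle

\section{Introduction}

In Dung's theory \cite{dung}, a body of conflicting information is represented by a directed graph of arguments and attacks, called an argumentation framework (AF). A \emph{semantics} selects the sets of arguments that can be held together, its \emph{extensions}, and an argument is \emph{credulously accepted} if it lies in at least one of them. Different accepted arguments may need incompatible extensions. In the extreme case where any two arguments attack each other, all arguments are accepted and no extension contains two of them.

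Andrews and San Mauro \cite{AS} discovered that this is much harder to arrange in a \emph{finitary} AF, one in which no argument has infinitely many attackers. For both the admissible and the stable semantics, they showed that infinitely many accepted arguments force a single infinite extension. These two compactness theorems are the reason why the corresponding problems about infinite extensions, which are not arithmetical for general computable AFs, become arithmetical for computably finitary ones.

The two theorems have the same statement, and each concerns only the threshold between finite and infinite. In this paper we ask the general question:
\begin{center}
\emph{How large an extension is forced by a given number of accepted arguments?}
\end{center}
For uncountable numbers the question makes sense as it stands. For finite numbers, the analogue of being finitary is that each argument has at most $d$ attackers.

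The answers, collected in Table \ref{table}, show that the two compactness theorems are instances of different laws. If extensions have at most $k$ elements and $d\geq2$ is fixed, the largest possible number of accepted arguments is of order $k^{d+1}$ for the stable semantics and of order $d^k$ for the admissible semantics. The stable theorem extends to exactly the regular cardinals. The admissible theorem fails at $\aleph_1$, is independent of ZFC at $\aleph_2$, and holds at some singular cardinals.

To our knowledge the question has not been studied. The follow-up \cite{XL} to \cite{AS} concerns decision problems for further semantics. AFs of arbitrary cardinality are studied in \cite{BSp}, and extremal results such as \cite{BSt,GL} bound the number of extensions in terms of the number of arguments. Our methods are closer to work in combinatorics. For the conflict-free semantics the question is the classical free set problem, solved in \cite{dBE,hajnal}. For the finite stable bound we use the set-pair method of Bollob\'as \cite{bollobas} and Tuza \cite{tuza}. Applied directly to admissible extensions, set pairs give an exponential bound with the wrong base, roughly $ed$. Our main new tool, an inequality for directed cycles in a randomly ordered graph (Theorem \ref{cycles}), gives the base $d$. For uncountable admissible extensions, we relate the question in both directions to chain conditions for countable partial functions, where we can use known arguments \cite{AT,CN,EK,shelah}.

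Section \ref{sec:background} collects the background, and Section \ref{sec:problems} makes the question precise. The results are stated in Section \ref{sec:results} and proved, one semantics at a time, in Sections \ref{sec:cf}--\ref{sec:stb}. Section \ref{sec:supp} contains proofs of two auxiliary facts that are essentially known.

\section{Background}\label{sec:background}

\subsection{Argumentation theoretic background}

An AF $\F$ consists of a set $A_\F$ of arguments, of any cardinality, and a binary attack relation $\att$ on $A_\F$. We write $a^-$ for the set of attackers of $a$, and $S^-=\bigcup_{a\in S}a^-$. The AF is \emph{finitary} if every $a^-$ is finite. A set $S$ \emph{defends} $a$ if every member of $a^-$ is attacked by a member of $S$. It is \emph{conflict-free} ($\cf$) if $S\cap S^-=\emptyset$. A conflict-free set is
\begin{itemize}
\item \emph{naive} ($\na$) if it is maximal among the conflict-free sets;
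\item \emph{admissible} ($\ad$) if it defends all its members;
\item \emph{complete} ($\co$) if its members are exactly the arguments it defends;
\item \emph{stable} ($\stb$) if it attacks every argument that it omits.
\end{itemize}
Equivalently, $S$ is stable iff, for every argument $a$,
\begin{equation}\label{eq:stable}
a\in S\iff a^-\cap S=\emptyset .
\end{equation}
For each of these semantics $\sigma$, let $\cred_\sigma(\F)$ be the union of the $\sigma$-extensions of $\F$. We call its members \emph{accepted}.

Two conflict-free sets are \emph{in conflict} if their union is not conflict-free. A union of admissible extensions, no two of which are in conflict, is admissible. By Zorn's lemma, every conflict-free set lies in a naive extension, and every admissible extension lies in a maximal one, which is complete \cite{dung}.

Our starting point is the following case of the results of \cite[Sections 7 and 8]{AS}.

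\begin{theorem}[Andrews and San Mauro]\label{AS}
Let $\sigma\in\{\ad,\stb\}$. If $\F$ is finitary and $\cred_\sigma(\F)$ is infinite, then $\F$ has an infinite $\sigma$-extension.
\end{theorem}

\subsection{Combinatorial background}

\subsubsection{Finite set systems}

\begin{theorem}[Bollob\'as \cite{bollobas}]\label{bollobas}
Let $A_1,\dots,A_L$ be sets of size at most $a$, and $B_1,\dots,B_L$ sets of size at most $b$. If $A_i\cap B_j=\emptyset$ holds exactly when $i=j$, then $L\leq\binom{a+b}{b}$.
\end{theorem}

For $t\geq1$, call a family of sets \emph{$t$-private} if each member has at least $t$ elements that belong to no other member. The next lemma is the counting step of Tuza's method \cite{tuza} (see also \cite{NP}). A proof is in Section \ref{supp:tuza}.

\begin{lemma}\label{tuza}
Let $\mathcal X$ be a finite family of sets of size at most $k$. Suppose that, for $1\leq t\leq k$, every $t$-private subfamily of $\mathcal X$ has at most $L_t$ members. Then $|\bigcup\mathcal X|\leq L_1+\dots+L_k$.
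\end{lemma}

\subsubsection{Cardinals}

We work in ZFC. We write $\cont=2^{\aleph_0}$, and $\cof\kappa$ for the cofinality of $\kappa$. An infinite cardinal $\kappa$ is \emph{countably closed} if $\nu^{\aleph_0}<\kappa$ for all $\nu<\kappa$. For infinite $\mu$, the cardinal $(\mu^{\aleph_0})^+$ is regular and countably closed.

An indexed family of sets is a \emph{$\Delta$-system} with \emph{root} $R$ if any two sets with distinct indices have intersection $R$. Let $\kappa$ be regular and uncountable. The $\Delta$-system lemma \cite[Theorem II.1.6]{kunen} says that every $\kappa$-indexed family of finite sets contains a $\Delta$-system with $\kappa$ indices. The same holds for countable sets if $\kappa$ is also countably closed.

The Singular Cardinal Hypothesis (SCH) is a weak consequence of the Generalized Continuum Hypothesis. We use it only in the following form \cite[Theorem 5.22]{jech}: for every $\nu>\cont$,
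\begin{equation}\label{eq:sch}
\nu^{\aleph_0}=\nu^+\ \text{ if }\cof\nu=\aleph_0,\qquad \nu^{\aleph_0}=\nu\ \text{ otherwise.}
\end{equation}
In ZFC, $2^\lambda=\lambda^{\aleph_0}$ whenever $\lambda$ is a strong limit of countable cofinality.

\subsubsection{Assignments}

An \emph{assignment} is a function from a countable set to $\{0,1\}$. Two assignments are \emph{compatible} if they agree wherever both are defined. Call an infinite cardinal $\kappa$ a \emph{caliber} if, in every family $(p_\xi)_{\xi<\kappa}$ of assignments, there are $\kappa$ indices whose assignments are pairwise compatible. The following facts belong to the theory of chain conditions in products \cite{CN}. They are proved, with attributions, in Section \ref{supp:calibers}.

\begin{proposition}\label{calibers}
\leavevmode
\begin{enumerate}
\item[(a)] Every regular countably closed cardinal is a caliber.
\item[(b)] If $\theta$ is regular and $\nu^{\aleph_0}<\theta\leq2^\nu$ for some infinite $\nu$, then $\theta$ is a caliber.
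\item[(c)] If $\kappa$ is singular and countably closed, and $\cof\kappa$ is a caliber, then $\kappa$ is a caliber.
\item[(d)] Let $\lambda$ be an uncountable strong limit with $\cof\lambda=\aleph_0$ and $2^\lambda=\lambda^+$. Then there is a family $(p_\xi)_{\xi<\lambda^+}$ of non-empty assignments, with domains contained in $\lambda$, no $\lambda^+$ of which are pairwise compatible.
\end{enumerate}
\end{proposition}

\section{Bounded frameworks and compactness principles}\label{sec:problems}

The finite and the infinite form of our question are as follows.

\begin{definition}
An AF is \emph{$d$-bounded} if $|a^-|\leq d$ for every argument $a$. Let $N_\sigma(d,k)$ be the supremum of $|\cred_\sigma(\F)|$ over all $d$-bounded AFs $\F$, finite or infinite, in which every $\sigma$-extension has at most $k$ elements.
\end{definition}

There is no restriction on the number of attacks an argument makes. Throughout, $d\geq2$ and $k\geq1$ are integers.

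\begin{definition}
For an infinite cardinal $\kappa$, the principle $\Comp_\sigma(\kappa)$ says that every finitary AF $\F$ with $|\cred_\sigma(\F)|\geq\kappa$ has a $\sigma$-extension of size at least $\kappa$.
\end{definition}

Thus Theorem \ref{AS} asserts $\Comp_\ad(\aleph_0)$ and $\Comp_\stb(\aleph_0)$.

\begin{remark}
Passing from $\cf$ to $\na$, or from $\ad$ to $\co$, changes neither the accepted arguments nor the existence of an extension of at least a given size. It therefore suffices to treat $\cf$, $\ad$, and $\stb$.
\end{remark}

Both of our finite upper bounds use the following way of merging arguments.

\begin{lemma}\label{merge}
Let $X_1,\dots,X_L$ be a $t$-private family of conflict-free sets in $\F$. There is a map $\pi$ with domain $A_\F$ such that, for every $j$,
\begin{enumerate}
\item[(i)] the restriction of $\pi$ to $X_j$ has a fibre of size $t$, and all its other fibres are singletons;
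\item[(ii)] $\pi(X_j)\cap\pi(X_j^-)=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $P_j\subseteq X_j$ of size $t$ and disjoint from every $X_i$ with $i\neq j$. Let $\pi$ collapse each $P_j$ to a point and make no other identifications. Then (i) is clear. Suppose that $\pi(x)=\pi(b)$ with $x\in X_j$ and $b\in X_j^-$. As $X_j$ is conflict-free, $b\notin X_j$. So $b\neq x$, and both lie in the same $P_i$. Now $x\in X_j$ forces $i=j$, which gives the contradiction $b\in X_j$.
\end{proof}

\section{Results}\label{sec:results}

Table \ref{table} summarizes the answers. Its first row follows from classical theorems, and the other two rows are the content of the four theorems below.

\begin{table}[ht]
\caption{Accepted arguments against the size of extensions. The asterisked entry assumes SCH; all other entries are proved in ZFC.}
\label{table}
\centering
\renewcommand{\arraystretch}{1.3}
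\begin{tabular}{|l|l|p{5.7cm}|}
\hline
$\sigma$ & $N_\sigma(d,k)$ & $\Comp_\sigma(\kappa)$ holds iff\\
\hline
$\cf$, $\na$ & $(2d+1)k$ & $\kappa>\aleph_0$\\
\hline
$\ad$, $\co$ & between $d^k$ and $24\,d^k$ & $\kappa=\aleph_0$, or $\cof\kappa$ exceeds $\cont$ and is not the successor of a strong limit of countable cofinality $\ast$\\
\hline
$\stb$ & $\Theta(k^{d+1})$ for fixed $d$ & $\kappa$ is regular\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{ad finite}
Let $\alpha=d^d/(d+1)^{d-1}$. Then
\[
(d+1)\frac{d^k-1}{d-1}\;\leq\; N_\ad(d,k)\;\leq\;\frac{(d+1)d^{k-1}}{(1-1/\alpha)^2}.
\]
In particular $d^k\leq N_\ad(d,k)\leq24\,d^k$, and $N_\ad(d,k)=(1+O(1/d))\,d^k$ uniformly in $k$.
\end{theorem}

So a $d$-bounded AF with at least $n\geq2$ accepted arguments has an admissible extension of size at least $\log_d(n/24)$, and it need not have one larger than $\lceil\log_dn\rceil$.

\begin{theorem}\label{ad infinite}
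Let $\kappa$ be uncountable.
\begin{enumerate}
\item[(i)] $\Comp_\ad(\kappa)$ fails if $\cof\kappa\leq\cont$. It holds for $\kappa=\cont^+$ and for $\kappa=\beth_{\cont^+}$. In particular, $\Comp_\ad(\aleph_1)$ is false, and $\Comp_\ad(\aleph_2)$ is equivalent to the Continuum Hypothesis.
\item[(ii)] Assume SCH. Then $\Comp_\ad(\kappa)$ holds iff $\cof\kappa>\cont$ and $\cof\kappa$ is not the successor of a strong limit of countable cofinality.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{stb finite}
$\displaystyle 2\left\lfloor\frac{k}{2d+2}\right\rfloor^{d+1}\leq N_\stb(d,k)\leq\binom{k+d+1}{d+1}-1$.
\end{theorem}

\begin{theorem}\label{stb infinite}
For an infinite cardinal $\kappa$, $\Comp_\stb(\kappa)$ holds iff $\kappa$ is regular.
\end{theorem}

\begin{remark}
Neither of $\Comp_\ad(\kappa)$ and $\Comp_\stb(\kappa)$ implies the other, as $\aleph_1$ and the singular cardinal $\beth_{\cont^+}$ show. The lower bounds in Theorems \ref{ad finite} and \ref{stb finite} come from finite AFs. All failures in Theorems \ref{ad infinite} and \ref{stb infinite} are witnessed by $2$-bounded AFs.
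\end{remark}

\section{Large conflict-free extensions}\label{sec:cf}

Let $f$ assign to each $x\in X$ a finite subset of $X\smallsetminus\{x\}$. A set $Y\subseteq X$ is \emph{free} if $f(y)\cap Y=\emptyset$ for all $y\in Y$. De Bruijn and Erd\H{o}s \cite{dBE} proved that $X$ is a union of $2d+1$ free sets if all $f(x)$ have size at most $d$. By Hajnal's theorem \cite{hajnal}, an uncountable $X$ has a free subset of size $|X|$.

\begin{proposition}
$N_\cf(d,k)=(2d+1)k$, and $\Comp_\cf(\kappa)$ holds iff $\kappa>\aleph_0$.
\end{proposition}

\begin{proof}
The set $X=\cred_\cf(\F)$ consists of the arguments that do not attack themselves. For $f(x)=x^-\cap X$, the free sets are the conflict-free sets. This gives the upper bound, and $\Comp_\cf(\kappa)$ for uncountable $\kappa$. The bound is attained by $k$ disjoint copies of the AF on $\mathbb Z/(2d+1)$ in which $i$ attacks $i+1,\dots,i+d$. The AF on $\nat$ in which $i\att j$ iff $i<j$ refutes $\Comp_\cf(\aleph_0)$.
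\end{proof}

\section{Large admissible extensions}\label{sec:ad}

\subsection{The finite case}

To build a large admissible extension, we must choose many small ones with no conflicts among them. We will see that any conflict produces a cycle of attacks alternating between the two extensions. We order the arguments at random, in the spirit of Lubell \cite{lubell}, and settle each conflict in favour of the extension that owns the first argument of the cycle. The following theorem, which is purely about graphs, bounds the chance that an extension wins all its cycles.

Graphs are finite and directed, with loops and parallel edges allowed. Components and connectedness refer to the underlying undirected graph. The \emph{cycle rank} of $G=(V,E)$ is $r(G)=|E|-|V|+c(G)$, where $c(G)$ is the number of components. It cannot increase when edges or vertices are deleted.

A \emph{labelling} of $G$ is a map $\ell$ on $V\cup E$ with $\ell(V)\cap\ell(E)=\emptyset$. It need not be injective. For $u\in\ell(V)$, let $V_u$ be the set of vertices labelled $u$. Given a linear order of the labels, say that $G$ \emph{wins} if, on each directed cycle of $G$, the least label that occurs is a vertex label. Loops count as directed cycles.

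\begin{theorem}\label{cycles}
Let $\alpha,\beta\geq1$ satisfy $1+s\leq\alpha\beta^s$ for all integers $s\geq0$. If the labels of a labelled graph $G$ are ordered uniformly at random, then $G$ wins with probability at least $1/\Psi(G)$, where
\[
\Psi(G)=\beta^{r(G)}\prod_{u\in\ell(V)}\bigl(\alpha\,|V_u|\bigr).
\]
\end{theorem}

\begin{proof}
We use induction on $|V|+|E|$, the empty graph being trivial. Deleting an edge that lies on no directed cycle does not change the probability of winning and does not increase $\Psi$. So assume that every edge lies on a directed cycle. Then every component of $G$ is strongly connected.

Let $o(v)$ be the number of edges with tail $v$, loops included. We claim that
\begin{equation}\label{eq:rank}
r(G-v)\leq r(G)-o(v)\qquad\text{for every }v\in V.
\end{equation}
Suppose that deleting $v$ breaks its component into $c'\geq0$ components. By strong connectivity, each of them sends an edge to $v$. Thus we delete at least $o(v)+c'$ edges and one vertex, and the number of components changes by $c'-1$. This proves \eqref{eq:rank}.

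For $u\in\ell(V)$, put $e_u=\sum_{v\in V_u}o(v)$ and $s_u=\max_{v\in V_u}o(v)$. By \eqref{eq:rank}, we have $r(G-V_u)\leq r(G)-s_u$. Hence
\begin{equation}\label{eq:psi}
\frac{\Psi(G)}{\Psi(G-V_u)}\geq|V_u|\,\alpha\beta^{s_u}\geq|V_u|(1+s_u)\geq1+e_u .
\end{equation}
Let $M$ be the number of labels in use, so that $M\leq|\ell(V)|+|E|=\sum_u(1+e_u)$. Each $u\in\ell(V)$ is the least label with probability $1/M$. In that event every directed cycle through $V_u$ meets the winning condition, so $G$ wins iff $G-V_u$ wins. Moreover, the labels of $G-V_u$ are still uniformly ordered. By induction and \eqref{eq:psi},
\[
\Pr(G\text{ wins})\geq\frac1M\sum_{u\in\ell(V)}\frac1{\Psi(G-V_u)}\geq\frac{\sum_u(1+e_u)}{M\,\Psi(G)}\geq\frac1{\Psi(G)}.\qedhere
\]
\end{proof}

For the rest of this subsection, let
\[
\beta=1+1/d,\qquad\alpha=d\beta^{1-d}=d^d/(d+1)^{d-1}.
\]
Bernoulli's inequality, which holds for all integer exponents, gives $\alpha\beta^s=d\beta^{s+1-d}\geq s+1$ for every integer $s\geq0$. So Theorem \ref{cycles} applies. Also $\alpha>(d+1)/e$, and $\alpha=4/3$ for $d=2$. Thus $\alpha\geq4/3$ for all $d\geq2$.

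\begin{definition}
Let $X$ be a finite admissible extension in a finitary AF. A \emph{defence map} for $X$ is a function $\varphi_X:X^-\to X$ with $\varphi_X(b)\att b$ for all $b$. Its \emph{defence graph} $G_X$ has vertex set $X$. For every attack $b\att x$ with $x\in X$, it has one edge from $x$ to $\varphi_X(b)$, which we say is \emph{caused by} $b$. A non-empty $X$ is \emph{connected} if it has a connected defence graph.
\end{definition}

Every member $a$ of a finite admissible extension $X$ lies in a connected one. Indeed, the vertices reachable from $a$ along directed paths in $G_X$ form an admissible extension, and the restriction of $\varphi_X$ shows that it is connected.

\begin{lemma}\label{common cycle}
Let $X,Y$ be finite admissible extensions in conflict, with defence graphs $G_X,G_Y$. There are non-empty sets $X'\subseteq X\cap Y^-$ and $Y'\subseteq Y\cap X^-$ such that
\begin{itemize}
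\item some directed cycle of $G_X$ has vertex set $X'$ and set of causes $Y'$;
\item some directed cycle of $G_Y$ has vertex set $Y'$ and set of causes $X'$.
\end{itemize}
\end{lemma}

\begin{proof}
The finite sets $X\cap Y^-$ and $Y\cap X^-$ are disjoint and not both empty. The map $\varphi_Y$ sends the first into the second, and $\varphi_X$ sends the second into the first. Applying them alternately, we reach a periodic orbit of distinct arguments $x_1,y_1,\dots,x_p,y_p$, where $y_i=\varphi_Y(x_i)$ and $x_{i+1}=\varphi_X(y_i)$, with indices modulo $p$. Since $y_i\att x_i$, the argument $y_i$ causes an edge of $G_X$ from $x_i$ to $x_{i+1}$. Since $x_{i+1}\att y_i$, the argument $x_{i+1}$ causes an edge of $G_Y$ from $y_i$ to $y_{i+1}$. Take $X'=\{x_1,\dots,x_p\}$ and $Y'=\{y_1,\dots,y_p\}$.
\end{proof}

\begin{lemma}\label{private}
Let $\F$ be a $d$-bounded AF whose admissible extensions have at most $k$ elements. If $X_1,\dots,X_L$ is a $t$-private family of connected admissible extensions, then
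\[
L\leq t\,\alpha^{1-t}(d+1)d^{k-1}.
\]
\end{lemma}

\begin{proof}
Fix a connected defence graph $G_j$ for each $X_j$, and take $\pi$ from Lemma \ref{merge}. In $G_j$, label each vertex $x$ by $\pi(x)$, and each edge caused by $b$ by $\pi(b)$. This is a labelling by Lemma \ref{merge}(ii). Choose a single uniformly random order on the finite set of all labels of $G_1,\dots,G_L$, and let $W=\{j:G_j\text{ wins}\}$.

Let $m_j=|X_j|$. The graph $G_j$ is connected and has at most $dm_j$ edges, so $r(G_j)\leq(d-1)m_j+1$. By Lemma \ref{merge}(i) and the identity $\alpha\beta^{d-1}=d$,
\[
\Psi(G_j)\leq t\,\alpha^{m_j-t+1}\beta^{(d-1)m_j+1}=t\,\alpha^{1-t}\beta\,d^{m_j}.
\]
Theorem \ref{cycles} says that $1\leq\Psi(G_j)\Pr(j\in W)$. Summing over $j$ gives
\begin{equation}\label{eq:expect}
L\leq t\,\alpha^{1-t}\beta\;\mathbb E\Bigl[\sum_{j\in W}d^{m_j}\Bigr].
\end{equation}

We claim that no two winners are in conflict. Suppose that $i,j\in W$ are a counterexample, and take $X',Y'$ from Lemma \ref{common cycle} for $X_i,X_j$. The sets $\pi(X')$ and $\pi(Y')$ are disjoint by Lemma \ref{merge}(ii). The least element of their union lies in $\pi(X')$ because $G_i$ wins, and in $\pi(Y')$ because $G_j$ wins. This is a contradiction.

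Hence $\bigcup_{j\in W}X_j$ is admissible and has at most $k$ elements. Let $w=|W|$. Each winner omits a private element of every other winner, so $m_j\leq k-w+1$ for $j\in W$. As $d\geq2$, it follows that $\sum_{j\in W}d^{m_j}\leq w\,d^{k-w+1}\leq d^k$. Since $\beta d^k=(d+1)d^{k-1}$, the lemma follows from \eqref{eq:expect}.
\end{proof}

Our constructions use the following device. To make $x$ \emph{require} $y$, add a new argument $g$, called a \emph{guard}, with the attacks $y\att g$, $g\att g$, and $g\att x$. The guard has two attackers and lies in no conflict-free set. A conflict-free set attacks $g$ iff it contains $y$.

\begin{proof}[Proof of Theorem \ref{ad finite}]
Let $\F$ be $d$-bounded with no admissible extension of more than $k$ elements. Any finite set of accepted arguments is covered by a finite family of connected admissible extensions. By Lemmas \ref{tuza} and \ref{private}, its size is at most
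\[
(d+1)d^{k-1}\sum_{t\geq1}t\,\alpha^{1-t}=\frac{(d+1)d^{k-1}}{(1-1/\alpha)^2}.
\]
This proves the upper bound.

For the lower bound, take the rooted tree of depth $k$ in which the root has $d+1$ children and all other nodes of depth less than $k$ have $d$ children. Make each node except the root an argument. Let distinct siblings attack one another, and let each node of depth at least $2$ require its parent. Every node has $d$ attackers and every guard has two, so the AF is $d$-bounded. A set of nodes is admissible iff it contains no two siblings and contains the parent of each of its members of depth at least $2$. Thus the non-empty admissible extensions are the paths that start at depth $1$ and lead away from the root. They have at most $k$ elements, and they cover all $(d+1)(1+d+\dots+d^{k-1})$ non-root nodes.

The last assertions follow from $\alpha\geq4/3$, $\beta\leq3/2$, and $\alpha>(d+1)/e$.
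\end{proof}

\begin{remark}
For $t=1$, Lemma \ref{private} is exact. A minimal cover of $\cred_\ad(\F)$ by connected admissible extensions is $1$-private. So, for $\F$ as in that lemma, $(d+1)d^{k-1}$ admissible extensions always suffice to cover the accepted arguments. The tree above needs that many, one for each leaf.
\end{remark}

\subsection{The uncountable case}

In a finitary AF, the acceptance of an argument may still depend on countably many choices, through an infinite chain of defenders. The next two lemmas show that this is what governs $\Comp_\ad(\kappa)$.

\begin{lemma}\label{positive}
If $\kappa$ is a caliber, then $\Comp_\ad(\kappa)$ holds.
\end{lemma}

\begin{proof}
Let $(a_\xi)_{\xi<\kappa}$ be distinct accepted arguments of a finitary AF. Inside an admissible extension containing $a_\xi$, start from $\{a_\xi\}$ and repeatedly add one defender against each attacker of the current set. Every stage is finite, so the union of the stages is a countable admissible extension $X_\xi$ containing $a_\xi$. Let $p_\xi$ be the assignment equal to $1$ on $X_\xi$ and to $0$ on $X_\xi^-$. If $p_\xi$ and $p_\eta$ are compatible, then $X_\xi$ and $X_\eta$ are not in conflict. So there is a set $J$ of $\kappa$ indices such that $\bigcup_{\xi\in J}X_\xi$ is admissible, and this union contains $a_\xi$ for all $\xi\in J$.
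\end{proof}

\begin{lemma}\label{negative}
Let $\kappa$ be uncountable, $\theta=\cof\kappa$, and $|I|<\kappa$. Suppose that $(q_i)_{i<\theta}$ are non-empty assignments with domains contained in $I$, no $\theta$ of which are pairwise compatible. Then some $2$-bounded AF refutes $\Comp_\ad(\kappa)$.
\end{lemma}

\begin{proof}
We first obtain a family $(p_\xi)_{\xi<\kappa}$, no $\kappa$ members of which are pairwise compatible. If $\kappa$ is regular, use the given family. Otherwise write $\kappa=\sum_{i<\theta}\kappa_i$ with $\kappa_i<\kappa$, and list $q_i$ exactly $\kappa_i$ times. A pairwise compatible subfamily involves fewer than $\theta$ values of $i$, so it has fewer than $\kappa$ indices.

Regard $p_\xi$ as a subset of $I\times\{0,1\}$, and list it as $\{l_{\xi,m}:m\in\nat\}$, with repetitions allowed. Take as arguments the members of $I\times\{0,1\}$, where $(z,0)$ and $(z,1)$ attack each other. For each $\xi<\kappa$, add a set $C_\xi=\{c_{\xi,n}:n\in\nat\}$ of new arguments, together with guards so that, for all $m$ and $n$,
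\begin{itemize}
\item $c_{\xi,n}$ requires $c_{\xi,n+1}$;
\item $c_{\xi,2m}$ requires $l_{\xi,m}$;
\item $c_{\xi,2m+1}$ requires $c_{\xi,0}$.
\end{itemize}
This AF is $2$-bounded. Each $C_\xi\cup p_\xi$ is admissible, so at least $\kappa$ arguments are accepted.

Let $S$ be admissible. If $S$ meets $C_\xi$, then it contains some $c_{\xi,n}$ with $n$ odd, hence $c_{\xi,0}$, and hence all of $C_\xi\cup p_\xi$. Since $S$ is conflict-free, the assignments $p_\xi$ for which this happens are pairwise compatible. So it happens for $\mu<\kappa$ indices, and $|S|\leq|I|+\mu\cdot\aleph_0<\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ad infinite}]
Let $\theta=\cof\kappa$.

$(i)$ If $\theta\leq\cont$, apply Lemma \ref{negative} to $\theta$ distinct functions from $I=\nat$ to $\{0,1\}$. The cardinal $\cont^+$ is a caliber by Proposition \ref{calibers}(a). The cardinal $\beth_{\cont^+}$ is a singular strong limit of cofinality $\cont^+$, so it is a caliber by Proposition \ref{calibers}(c). Lemma \ref{positive} applies to both. Finally, $\aleph_2=\cont^+$ if the Continuum Hypothesis holds, and $\aleph_2\leq\cont$ if it fails.

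$(ii)$ By $(i)$, we may assume $\theta>\cont$. Suppose first that $\theta=\lambda^+$ for a strong limit $\lambda$ of countable cofinality. Then $\lambda$ is uncountable, so $\lambda>\cont$, and $2^\lambda=\lambda^{\aleph_0}=\lambda^+$ by \eqref{eq:sch}. Proposition \ref{calibers}(d) and Lemma \ref{negative} refute $\Comp_\ad(\kappa)$.

Now suppose that $\theta$ is not of this form. We show that $\theta$ is a caliber. If it is countably closed, use Proposition \ref{calibers}(a). Otherwise $\lambda^{\aleph_0}\geq\theta$ for some $\lambda<\theta$. Then $\lambda>\cont$, and \eqref{eq:sch} gives $\cof\lambda=\aleph_0$ and $\theta=\lambda^+$. By assumption $\lambda$ is not a strong limit, so $2^\nu\geq\lambda$ for some infinite $\nu<\lambda$. Now
\[
\nu^{\aleph_0}\leq\max(\cont,\nu^+)<\theta=\lambda^{\aleph_0}\leq(2^\nu)^{\aleph_0}=2^\nu,
\]
and Proposition \ref{calibers}(b) applies.

If $\kappa$ is singular, then it is countably closed by \eqref{eq:sch}, since $\kappa>\cont$. So it is a caliber by Proposition \ref{calibers}(c). If $\kappa$ is regular, then $\kappa=\theta$ is a caliber. In both cases Lemma \ref{positive} gives $\Comp_\ad(\kappa)$.
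\end{proof}

\section{Large stable extensions}\label{sec:stb}

An admissible extension may ignore most of the framework, and the constructions of Section \ref{sec:ad} exploit this. A stable extension that omits $a$ must instead meet the small set $a^-$. This one observation gives both the polynomial bound and the theorem for regular cardinals.

\subsection{The finite case}

\begin{proof}[Proof of Theorem \ref{stb finite}]
Let $\F$ be $d$-bounded with no stable extension of more than $k$ elements. Let $X_1,\dots,X_L$ be a $t$-private family of stable extensions, and take $\pi$ from Lemma \ref{merge}. Choose $a_j\in X_j$ lying in no other $X_i$, and put $A_j=\pi(X_j)$ and $B_j=\pi(a_j^-)$. Then $|A_j|\leq k-t+1$, $|B_j|\leq d$, and $A_j\cap B_j=\emptyset$. For $i\neq j$, the stable extension $X_i$ omits $a_j$, so $A_i\cap B_j\neq\emptyset$. Theorem \ref{bollobas} gives $L\leq\binom{k-t+1+d}{d}$. By Lemma \ref{tuza}, any finitely many stable extensions cover at most
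\[
\sum_{t=1}^k\binom{k-t+1+d}{d}=\binom{k+d+1}{d+1}-1
\]
arguments. This proves the upper bound.

For the lower bound, let $m=\lfloor k/(2d+2)\rfloor$. We may assume $m\geq1$. A \emph{selector} is the $2$-bounded AF with arguments $x_i,y_i,g_i,h_i$, for $1\leq i\leq m$, and the attacks
\begin{itemize}
\item $x_i\att y_i$, $y_i\att x_i$, $x_i\att g_i$, and $g_i\att h_i$, for all $i$;
\item $h_{i-1}\att x_i$ and $h_{i-1}\att g_i$, for $i>1$.
\end{itemize}
By \eqref{eq:stable}, a stable extension $S$ of a selector contains exactly one of $x_i,y_i$ and exactly one of $g_i,h_i$. So $|S|=2m$. By induction on $i$, we have $h_i\in S$ iff $x_j\in S$ for some $j\leq i$. Since $h_{i-1}\att x_i$, at most one $x_i$ is in $S$. Conversely, for every $i$ the following set is stable:
\[
\{x_i\}\cup\{y_j:j\neq i\}\cup\{g_j:j<i\}\cup\{h_j:j\geq i\}.
\]

Take $d$ disjoint selectors, distinguished by superscripts. For each tuple $(i_1,\dots,i_d)\in\{1,\dots,m\}^d$, add a block of $2m$ new arguments, each of which attacks nothing and is attacked by exactly $y^1_{i_1},\dots,y^d_{i_d}$. The result is $d$-bounded. Its stable extensions are obtained by choosing a stable extension of each selector and adding the block of $(i_1,\dots,i_d)$ iff all of $x^1_{i_1},\dots,x^d_{i_d}$ were chosen. So a stable extension contains at most one block and has at most $2dm+2m\leq k$ elements. All $2m^{d+1}$ members of the blocks are accepted.
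\end{proof}

\subsection{The uncountable case}

\begin{proof}[Proof of Theorem \ref{stb infinite}]
The case $\kappa=\aleph_0$ is Theorem \ref{AS}. Let $\kappa$ be regular and uncountable. Suppose that $\F$ is finitary, $|\cred_\stb(\F)|\geq\kappa$, and all stable extensions have size less than $\kappa$. By regularity, fewer than $\kappa$ of them never cover $\cred_\stb(\F)$. So we can recursively choose stable extensions $S_\xi$ and arguments
\[
a_\xi\in S_\xi\smallsetminus\bigcup_{\eta<\xi}S_\eta\qquad(\xi<\kappa).
\]
There is a set $J$ of $\kappa$ indices such that the finite sets $a_\xi^-$, for $\xi\in J$, form a $\Delta$-system with some root $R$. Let $\eta=\min J$. The extension $S_\eta$ contains $a_\eta$, so it is disjoint from $R\subseteq a_\eta^-$. For every other $\xi\in J$ it omits $a_\xi$, so it meets $a_\xi^-\smallsetminus R$. These $\kappa$ sets are pairwise disjoint. Hence $|S_\eta|\geq\kappa$, a contradiction.

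Now let $\kappa$ be singular and $\theta=\cof\kappa$, and write $\kappa=\sum_{i<\theta}\kappa_i$ with $\kappa_i<\kappa$. Form a $2$-bounded AF from the following parts:
\begin{itemize}
\item for $i<\theta$, arguments $x_i,y_i$ attacking each other;
\item for $i<\theta$, a block $C_i$ of $\kappa_i$ arguments, each attacked by $y_i$;
\item for $i<j<\theta$, arguments $g_{ij},h_{ij},z_{ij}$, where $y_i$ and $y_j$ attack $g_{ij}$, and $g_{ij}\att h_{ij}\att z_{ij}\att z_{ij}$.
\end{itemize}
For each $i$, the set consisting of $x_i$, the block $C_i$, all $y_j$ with $j\neq i$, and all the arguments $h_{jj'}$ is stable. So $\kappa$ arguments are accepted. On the other hand, a stable extension must attack each $z_{ij}$. It therefore contains $h_{ij}$, omits $g_{ij}$, and contains $y_i$ or $y_j$. Thus it omits at most one $y_i$ and meets at most one block. Its size is at most $\theta+\kappa_i<\kappa$ for some $i$.
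\end{proof}

\begin{remark}
Every singular cardinal is a supremum of regular ones. So if $\F$ is finitary and $\cred_\stb(\F)$ is infinite, then $|\cred_\stb(\F)|$ equals the supremum of the sizes of the stable extensions. This is close in spirit to Mi\v{s}\v{c}enko's theorem \cite{miscenko} that a compact Hausdorff space with a point-countable base has a countable base. For the admissible semantics, the proof of Lemma \ref{negative}, applied to all functions from $\nat$ to $\{0,1\}$, gives $\cont$ accepted arguments while every extension is countable.
\end{remark}

\section{Conclusions}

We asked how large an extension is forced by a given number of accepted arguments. With at most $d\geq2$ attackers per argument and $d$ fixed, the answer grows linearly for the conflict-free and naive semantics, like a $(d+1)$th root for the stable semantics, and like the logarithm to base $d$ for the admissible and complete semantics. In finitary AFs, the stable compactness theorem of \cite{AS} extends to precisely the regular cardinals, while the admissible one depends on cardinal arithmetic.

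Two points remain open. First, we have not found the exact values of $N_\ad(d,k)$ and $N_\stb(d,k)$. In particular, we do not know whether the tree in the proof of Theorem \ref{ad finite} is always extremal. Second, our full description of the cardinals satisfying $\Comp_\ad$ assumes SCH, and we have no complete description without it.

\section{Supplementary Material}\label{sec:supp}

\subsection{Details for Lemma \ref{tuza}}\label{supp:tuza}

\begin{proof}[Proof of Lemma \ref{tuza}]
List $\mathcal X$ without repetitions as $(X_j)_{j\in J_0}$, and put $Y_j^0=X_j$. For $t=1,\dots,k$, choose a minimal $J_t\subseteq J_{t-1}$ with $\bigcup_{j\in J_t}Y_j^{t-1}=\bigcup_{j\in J_{t-1}}Y_j^{t-1}$. By minimality, for each $j\in J_t$ there is an element $z_j^t\in Y_j^{t-1}$ lying in no $Y_i^{t-1}$ with $i\in J_t\smallsetminus\{j\}$. Put $Y_j^t=Y_j^{t-1}\smallsetminus\{z_j^t\}$. Step $t$ removes exactly $|J_t|$ elements from the union, and after $k$ steps the union is empty. Hence $|\bigcup\mathcal X|=\sum_{t=1}^k|J_t|$.

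It remains to check that $(X_j)_{j\in J_t}$ is $t$-private. Let $i,j\in J_t$ be distinct. By induction on $s\leq t$, every element of $X_i\cap X_j$ belongs to both $Y_i^s$ and $Y_j^s$, because an element shared by the two sets is never removed. So none of $z_j^1,\dots,z_j^t$ lies in $X_i$.
\end{proof}

\subsection{Details for Proposition \ref{calibers}}\label{supp:calibers}

We claim no novelty for these arguments. Part (a) is the usual application of the $\Delta$-system lemma, and (b) is a direct consequence of \cite{EK}. Part (c) follows the standard treatment of singular calibers, and (d) the standard diagonal construction at successors of strong limits; see \cite{AT,CN,shelah}.

\begin{proof}[Proof of Proposition \ref{calibers}]
(a) Let $\kappa$ be regular and countably closed. Given $\kappa$ assignments, pass to $\kappa$ of them whose domains form a $\Delta$-system. There are at most $\cont<\kappa$ possible restrictions to the root, so $\kappa$ of these assignments have the same restriction. They are pairwise compatible.

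(b) The Engelking--Kar{\l}owicz theorem \cite{EK} states that if $\mu$ is infinite, $\mu^{\aleph_0}=\mu$, and $|I|\leq2^\mu$, then there is a set of at most $\mu$ functions from $I$ to $\{0,1\}$ such that every assignment with domain contained in $I$ extends to one of them. Given $\theta$ assignments, apply this with $\mu=\nu^{\aleph_0}$ and with $I$ the union of their domains. As $\theta>\mu$ is regular, $\theta$ of the assignments extend to the same function.

(c) Let $\theta=\cof\kappa$, and let $(p_\xi)_{\xi<\kappa}$ be assignments. Since $\kappa$ is singular and countably closed, we can choose a cofinal sequence $(\kappa_i)_{i<\theta}$ below $\kappa$ of cardinals of the form $(\mu^{\aleph_0})^+$, with $\kappa_i>\theta+\sum_{j<i}\kappa_j$. By the proof of (a), there are pairwise disjoint sets $J_i\subseteq\kappa$ with $|J_i|=\kappa_i$, and assignments $q_i$, such that the $p_\xi$ with $\xi\in J_i$ extend $q_i$ and their domains form a $\Delta$-system with root $\operatorname{dom}q_i$. The set
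\[
Z_i=\bigcup_{j<\theta}\operatorname{dom}q_j\;\cup\;\bigcup_{j<i}\,\bigcup_{\eta\in J_j}\operatorname{dom}p_\eta
\]
has size less than $\kappa_i$. The sets $\operatorname{dom}p_\xi\smallsetminus\operatorname{dom}q_i$, for $\xi\in J_i$, are pairwise disjoint. Therefore
\[
J_i'=\{\xi\in J_i:\operatorname{dom}p_\xi\cap Z_i\subseteq\operatorname{dom}q_i\}
\]
has size $\kappa_i$. Choose $K\subseteq\theta$ of size $\theta$ such that the $q_i$ with $i\in K$ are pairwise compatible. Then $\bigcup_{i\in K}J_i'$ has size $\kappa$.

Assignments with indices in the same $J_i'$ are compatible. Let $\xi\in J_i'$ and $\eta\in J_j'$, where $j<i$ are in $K$, and let $z\in\operatorname{dom}p_\xi\cap\operatorname{dom}p_\eta$. Then $z\in Z_i$, so $z\in\operatorname{dom}q_i\subseteq Z_j$, and so $z\in\operatorname{dom}q_j$. Hence $p_\xi(z)=q_i(z)=q_j(z)=p_\eta(z)$.

(d) List all functions from $\lambda$ to $\{0,1\}$ as $(g_\eta)_{\eta<\lambda^+}$, and partition $\lambda$ into sets $(I_n)_{n\in\nat}$ of size $\lambda$. Fix $\xi<\lambda^+$, and write $\{\eta:\eta<\xi\}=\bigcup_nJ_n$ with $|J_n|<\lambda$. Since $2^{|J_n|}<\lambda$, there are distinct $u_n,v_n\in I_n$ with $g_\eta(u_n)=g_\eta(v_n)$ for all $\eta\in J_n$. Define $p_\xi$ by $p_\xi(u_n)=0$ and $p_\xi(v_n)=1$ for all $n$. Then no $g_\eta$ with $\eta<\xi$ extends $p_\xi$. Any pairwise compatible subfamily of $(p_\xi)_{\xi<\lambda^+}$ is extended by a single $g_\eta$. All its indices are then at most $\eta$, so there are at most $\lambda$ of them.
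\end{proof}

\end{document}
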